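\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\ord}{ord}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ta}{\widetilde\alpha}

\title{Locally input-output identifiable specializations\\ for rational ODE models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inputs and outputs of an ODE model often fail to determine its parameters. Ovchinnikov, Pillay, Pogudin, and Scanlon proved that the parameters of any rational ODE model can be specialized to locally input-output identifiable values without changing the input-output equations. They also proved that an algebraic change of states connects the two models if the orders of these equations, each counted in its leading output, add up to the number of states. We give a short proof of both statements by elementary field theory. One evaluation homomorphism, which fixes the inputs and outputs, produces the new parameters and the new states together. The proof uses no Jacobian ranks, no Nullstellensatz, and no dimension theory of differential ideals. We illustrate it on two models, one with an input and one without.
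\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider a model
\begin{equation}\label{eq:system}
\Sigma(\bar\alpha):=\begin{cases}
\bar x'=\bar f(\bar x,\bar\alpha,\bar u),\\
\bar y=\bar g(\bar x,\bar\alpha,\bar u),
\end{cases}
\end{equation}
with states $\bar x=(x_1,\ldots,x_n)$, constant parameters $\bar\alpha$, inputs $\bar u$, and outputs $\bar y$, where $\bar f$ and $\bar g$ are rational functions over $\QQ$. Infinitely many parameter values may lead to the same relations between $\bar u$ and $\bar y$. One would like to remove this redundancy while keeping both these relations and the form of the equations. The main theorem of Ovchinnikov, Pillay, Pogudin, and Scanlon~\cite[Theorem~1]{OPPS} says that this can always be done. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{Input-output identifiability vs.\ identifiability}
The theorem concerns input-output (IO) identifiability, that is, what the differential equations relating $\bar u$ and $\bar y$ reveal about the parameters. This is equivalent to identifiability from several experiments~\cite[Theorem~19]{allident}, and it can be weaker than identifiability from one experiment~\cite{OPT}. The theorem is also local: its analogue for global IO-identifiability is false~\cite[Section~4.1]{OPPS}.

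\subsection{Prior work}\label{sec:prior}
Reparametrizations by scalings are studied in~\cite{HL,MS}, and procedures that search for globally IO-identifiable reparametrizations are given in~\cite{MOS,FOS}. The recent paper~\cite{DPR} computes all observable functions of a rational model, working in the differential field that we call $L$ below.

The only proof of the specialization theorem that we know of is the original one~\cite[Section~3]{OPPS}. It consists of two separate constructions.
\begin{itemize}
\item \emph{The parameters.} A lemma from~\cite{HOPY} reduces the problem to finitely many Lie derivatives, and the Jacobian criterion supplies a nonzero minor. The Nullstellensatz then gives parameter values that preserve the identifiable functions and keep this minor nonzero. New IO-relations are excluded by specializing a characteristic presentation and comparing the dimensions of two prime differential ideals.
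\item \emph{The states.} A dimension formula for characteristic sets is applied to the variety defined by the IO-equations, and a generic point of this variety is lifted along a dominant map. A linear system of full rank shows that the lift satisfies the new ODEs. An argument with orders shows that it does not involve the inputs.
\end{itemize}

\subsection{Our contribution}
We replace the two constructions by one. Instead of specializing the parameters with the states held fixed, we specialize \emph{both the parameters and the states, with the inputs and outputs held fixed}. The generic output of the old model is then a value of the Lie derivatives of the new model. Hence every IO-relation of the new model holds in the old one, by substitution, and there is no rank to preserve. Under the order condition, the images of the states are already the required change of variables.

The proof relies on two textbook facts: the primitive element theorem and the unique extension of derivations to algebraic extensions. It uses no result of~\cite{OPPS}, and it covers any number of inputs and outputs. In the order condition, we count the order of an equation in its leader. This is the quantity that the proof in~\cite{OPPS} uses, and Section~\ref{sec:order} explains why the condition has to be read in this way.

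Several ingredients have earlier sources. Step~1 of our proof is the classical linear disjointness over a field of definition, which goes back to Weil. Its model-theoretic counterpart, the canonical base, was applied to identifiability in~\cite{allident,multi}. Step~2 is a version of the standard argument for extending specializations (cf.~\cite[Proposition~5.23]{AM}); Picard--Vessiot theory makes constants algebraic by a related argument~\cite[Lemma~1.17]{vdPS}. Integers are substituted for a transcendence basis in~\cite{IOPS}, in order to speed up identifiability tests. The equations~\eqref{eq:key} appear in~\cite{OPPS} as a system to be solved at the end, under the order condition, whereas we obtain them first and for every model. Finally, Step~5 is the argument with orders from~\cite{OPPS}.

\section{Main result}

\subsection{Preliminaries and setup}
A bar over a lowercase letter denotes a tuple. For a field $K$, we write $K\{\bar y,\bar u\}$ for the ring of polynomials in $\bar y$, $\bar u$, and all their derivatives, and $K\langle\bar u\rangle$ for the field $K(\bar u,\bar u',\bar u'',\ldots)$. Let $Q\in\QQ[\bar x,\bar\alpha,\bar u]$ be a common denominator of $\bar f$ and $\bar g$.

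\begin{enumerate}
\item Let $L:=\QQ(\bar\alpha,\bar x)\langle\bar u\rangle$ be the field of rational functions in the parameters, the states, and the derivatives of the inputs. We work inside an algebraic closure $\overline L$ and put $\Omega:=\overline{\QQ(\bar\alpha)}\subset\overline L$.

\item We use two facts about subfields $K\subset K_1$ of $\overline L$ (see~\cite[Chapter~V, \S4 and Chapter~VIII, \S5]{Lang}).
\begin{itemize}
\item[(P)] If $K_1$ is finite over $K$, then $K_1=K[\theta]$ for some $\theta$.
\item[(D)] If $K_1$ is algebraic over $K$, then every derivation $K\to\overline L$ has exactly one extension to a derivation $K_1\to\overline L$.
\end{itemize}

\item The \emph{Lie derivative} of $h\in L$ is
\begin{equation}\label{eq:lie}
h':=\sum_{j=1}^n f_j\frac{\partial h}{\partial x_j}+\sum_v v'\frac{\partial h}{\partial v},
\end{equation}
where $v$ runs over the entries of $\bar u,\bar u',\ldots$. By~(D), the partial derivatives extend to commuting derivations of $\overline L$, and so~\eqref{eq:lie} defines a derivation of $\overline L$ that vanishes on $\Omega$.

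\item Let $R_i(\bar x,\bar\alpha,\bar u)$ be the $i$-th Lie derivative of $\bar g$. Its entries are polynomials over $\QQ$ in $\bar x$, $\bar\alpha$, $1/Q$, and $\bar u,\bar u',\ldots$. For $p\in\Omega\{\bar y,\bar u\}$, we denote by $p(R,\bar u)$ the result of substituting $R_i$ for $\bar y^{(i)}$ for all $i\geqslant0$.

\item A tuple $\bar a$ of elements of $\Omega$, of the same length as $\bar\alpha$, is \emph{admissible} if the polynomial $Q(\bar x,\bar a,\bar u)$ is nonzero. Then $\Sigma(\bar a)$ is defined, and the Lie derivatives of its outputs are the $R_i(\bar x,\bar a,\bar u)$. Its \emph{ideal of IO-relations} is
\[
J(\bar a):=\bigl\{p\in\Omega\{\bar y,\bar u\}\ \big|\ p\bigl(R(\bar x,\bar a,\bar u),\bar u\bigr)=0\bigr\}.
\]
\end{enumerate}

\begin{definition}[IO-identifiability]\label{def:io}
\leavevmode
\begin{enumerate}
\item The \emph{field of IO-identifiable functions} of $\Sigma(\bar a)$ is the field of definition of $J(\bar a)$, that is, the smallest field $k\subset\Omega$ such that $J(\bar a)\cap k\{\bar y,\bar u\}$ spans $J(\bar a)$ over $\Omega$. Elements algebraic over $k$ are called \emph{locally IO-identifiable}.
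\item For a given ranking of the derivatives, the \emph{IO-equations} of $\Sigma(\bar a)$ are the elements of the monic characteristic presentation of $J(\bar a)$, which is its unique normalized characteristic set~\cite{BL,OPT}.
\end{enumerate}
\end{definition}

The \emph{leader} of an equation is the highest-ranked derivative that occurs in it. We need only two properties that follow at once from the definition of a characteristic set. First, the leaders are derivatives of distinct variables. Second, every nonzero element of the ideal involves a leader or a derivative of a leader.

\begin{remark}[Agreement with the definitions of~\cite{OPPS}]
Put $K=\QQ(\bar a)$. In~\cite{OPPS}, the role of $J(\bar a)$ is played by
\[
I=\bigl([Q\bar x'-Q\bar f,\ Q\bar y-Q\bar g]:Q^\infty\bigr)\cap K\{\bar y,\bar u\}.
\]
Once $Q$ is inverted, these generators and their derivatives just identify each $\bar x^{(i)}$ and $\bar y^{(i)}$ with the corresponding Lie derivative. Thus $I=J(\bar a)\cap K\{\bar y,\bar u\}$. If we expand the coefficients of $p\in J(\bar a)$ in a $K$-basis of $\Omega$, then each component lies in $I$ and involves only monomials of $p$. Hence $J(\bar a)=\Omega I$, the two ideals have the same field of definition, and a characteristic set of $I$ is also one of $J(\bar a)$. The normalization does not depend on the coefficient field, so the IO-equations agree too.
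\end{remark}

\subsection{Statement of the main result}

\begin{theorem}[{\cite[Theorem~1]{OPPS}}]\label{thm:main}
Let $\Sigma(\bar\alpha)$ be a rational system~\eqref{eq:system}, and let $k\subset\QQ(\bar\alpha)$ be its field of IO-identifiable functions. There is an admissible tuple $\ta$ such that
\begin{itemize}
\item the entries of $\ta$ are algebraic over $k$, that is, locally IO-identifiable;
\item $J(\ta)=J(\bar\alpha)$, so that $\Sigma(\ta)$ and $\Sigma(\bar\alpha)$ have the same IO-equations for every ranking.
\end{itemize}
Suppose in addition that the leaders of the IO-equations are derivatives of outputs whose orders add up to $n$. Then there are $w_1,\ldots,w_n$, algebraic over $\QQ(\bar\alpha,\bar x)$ and algebraically independent over $\Omega$, such that
\begin{equation}\label{eq:transform}
\bar w'=\bar f(\bar w,\ta,\bar u),\qquad \bar g(\bar w,\ta,\bar u)=\bar g(\bar x,\bar\alpha,\bar u).
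\end{equation}
\end{theorem}

Since the ideals are equal, $k$ is also the field of IO-identifiable functions of $\Sigma(\ta)$. So the new model is itself locally IO-identifiable. It has the shape of the old one, because it is given by the same $\bar f$ and $\bar g$.

\subsection{On the existence of the state transformation}\label{sec:order}

\begin{remark}[On the order condition]
The proof in~\cite{OPPS} ranks the outputs and treats the inputs as coefficients. The leaders are then automatically derivatives of outputs, since $J(\bar\alpha)$ contains no nonzero polynomial in the inputs alone. The hypothesis on the IO-equations $E_i$ is written there as $\sum_i\ord_{\bar y}E_i=n$, and this sum is used as the dimension of the variety that they define. That dimension is the sum of the orders of the leaders.

If the ranking compares derivatives of outputs by their order first, then $\ord_{\bar y}E_i$ is the order of the leader of $E_i$, and the two formulations are identical. For other rankings, $E_i$ may contain a derivative of higher order than its leader. The following example shows that such a derivative must not be counted.
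\end{remark}

\begin{example}
Consider
\[
x_1'=x_2,\qquad x_2'=0,\qquad x_3'=\frac{x_2}{x_1-\alpha},\qquad y_1=x_1,\qquad y_2=x_2,
\]
and rank $y_2$ above all derivatives of $y_1$. The IO-equations are $y_1''$ and $y_2-y_1'$. Their highest orders add up to $n=3$, while the orders of their leaders add up to $2$.

Here $k=\QQ$, so $\ta\ne\alpha$. An algebraic solution of~\eqref{eq:transform} would have $w_1=x_1$, $w_2=x_2$, and $w_3'=x_2/(x_1-\ta)$. The average $h\in\Omega(\bar x)$ of the conjugates of $w_3$ would have the same derivative, so
\[
\frac{\partial h}{\partial x_1}+\frac1{x_1-\alpha}\,\frac{\partial h}{\partial x_3}=\frac1{x_1-\ta}.
\]
At $x_1=\ta$, the left-hand side is regular if $h$ is regular, and it has a pole of order at least two otherwise. The right-hand side has a simple pole. Therefore no state transformation exists.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

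Let $F\subset L$ be the field generated over $k\langle\bar u\rangle$ by the entries of all $R_i(\bar x,\bar\alpha,\bar u)$. Let $\bar\tau$ be a maximal subtuple of $\bar\alpha$ that is algebraically independent over $k$. Steps~1--3 prove the first part of the theorem, and Steps~4 and~5 prove the second.

\begin{enumerate}
\item \textbf{The tuple $\bar\tau$ is algebraically independent over $F$.}
After clearing denominators, a relation over $F$ gives an element $\sum_\mu\bar\tau^{\mu}p_\mu$ of $J(\bar\alpha)$, where the $\bar\tau^\mu$ are distinct monomials and $p_\mu\in k\{\bar y,\bar u\}$. For each $\mu$, choose a $k$-linear map $\Omega\to k$ that sends $\bar\tau^\mu$ to $1$ and the other monomials to $0$. Applied to coefficients, this map preserves $J(\bar\alpha)$, because $J(\bar\alpha)$ is spanned by polynomials over $k$. Hence every $p_\mu$ lies in $J(\bar\alpha)$, which means that all coefficients of the relation are zero in $F$.

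\item \textbf{The specialization.}
Extend $\bar\tau$ to a transcendence basis $\bar z$ of $L=F(\bar\alpha,\bar x)$ over $F$. By~(P), $L=F(\bar z)[\theta]$ for some $\theta$. Consider the following finitely many polynomials in a variable $T$:
\begin{enumerate}
\item the monic minimal polynomial $M$ of $\theta$ over $F(\bar z)$;
\item polynomials over $F(\bar z)$ whose values at $\theta$ are the $\alpha_i$, the $x_j$, and $1/Q$;
\item the monic minimal polynomials of the $\alpha_i$ over $k(\bar\tau)$.
\end{enumerate}
Write their coefficients as quotients of elements of $F[\bar z]$, using elements of $k[\bar\tau]$ in case~(c). Choose an integer point $\bar z_0$ at which none of the denominators vanishes, and let $A\subset F(\bar z)$ be the ring of rational functions defined at $\bar z_0$.

Since $M\in A[T]$ is monic, $A[\theta]\cong A[T]/(M)$. Therefore, sending $\bar z$ to $\bar z_0$ and $\theta$ to a root of $M|_{\bar z=\bar z_0}$ defines a ring homomorphism
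\[
\sigma\colon A[\theta]\to\overline F\subset\overline L,\qquad \sigma|_F=\mathrm{id}.
\]
By~(b), its domain contains $\bar\alpha$, $\bar x$, and $1/Q$. Put
\[
\ta:=\sigma(\bar\alpha),\qquad \bar w:=\sigma(\bar x).
\]
The polynomials~(c) evaluate to monic polynomials over $k$, so the entries of $\ta$ are algebraic over $k$. Since $Q$ is a unit of $A[\theta]$, we have $Q(\bar w,\ta,\bar u)=\sigma(Q)\ne0$, and so $\ta$ is admissible. Since $\sigma$ fixes $F$,
\begin{equation}\label{eq:key}
R_i(\bar w,\ta,\bar u)=\sigma\bigl(R_i(\bar x,\bar\alpha,\bar u)\bigr)=R_i(\bar x,\bar\alpha,\bar u)\qquad\text{for all } i\geqslant0.
\end{equation}

\item \textbf{The ideals are equal.}
Let $p\in J(\ta)$, so that $p(R(\bar x,\ta,\bar u),\bar u)=0$. We may substitute $\bar w$ for $\bar x$ in this identity, because $Q(\bar w,\ta,\bar u)\neq0$. By~\eqref{eq:key}, the result says that $p\in J(\bar\alpha)$.

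Conversely, let $p\in J(\bar\alpha)\cap k\{\bar y,\bar u\}$. Regard $p(R(\bar x,\bar\alpha,\bar u),\bar u)=0$ as an identity in $\bar x,\bar u,\bar u',\ldots$ with coefficients in $k[\bar\alpha]$ and a power of $Q$ as denominator. Apply $\sigma$ to these coefficients only. Since $\sigma$ fixes $k$ and $\ta$ is admissible, we obtain $p\in J(\ta)$. Such $p$ span $J(\bar\alpha)$, so $J(\ta)=J(\bar\alpha)$.

\item \textbf{Under the order condition, $\bar w$ solves the new system.}
For each leader $y_j^{(r)}$, take the derivatives $y_j^{(i)}$ with $0\leqslant i<r$. This gives $n$ derivatives, and no nonzero polynomial in them and $\bar u,\bar u',\ldots$ lies in $J(\bar\alpha)$. So the corresponding $n$ Lie derivatives are algebraically independent over $\Omega\langle\bar u\rangle$. By~\eqref{eq:key}, they belong to $\Omega\langle\bar u\rangle(\bar w)$. Hence $w_1,\ldots,w_n$ are algebraically independent over $\Omega\langle\bar u\rangle$ as well.

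We can therefore extend the derivation of $\Omega\langle\bar u\rangle$ to a derivation $\delta$ of $\Omega\langle\bar u\rangle(\bar w)$ by setting $\delta\bar w:=\bar f(\bar w,\ta,\bar u)$. This is the Lie derivative of $\Sigma(\ta)$ in the variables $\bar w$, so it sends $R_i(\bar w,\ta,\bar u)$ to $R_{i+1}(\bar w,\ta,\bar u)$. By~\eqref{eq:key}, the derivations $\delta$ and $'$ agree on $F$. Since $\bar w$ is algebraic over $F$, they agree on $\bar w$ by~(D). This is the first equation of~\eqref{eq:transform}. The second is~\eqref{eq:key} for $i=0$.

\item \textbf{This solution does not involve the inputs.}
Suppose that $\partial\bar w/\partial v\ne0$ for some entry $v$ of $\bar u,\bar u',\ldots$. There are finitely many such $v$, so we can take one of the highest order. Then $\partial\bar w/\partial v'=0$, and~\eqref{eq:lie} and Step~4 give the contradiction
\[
\frac{\partial\bar w}{\partial v}=\frac{\partial(\bar w')}{\partial v'}=\frac{\partial}{\partial v'}\,\bar f(\bar w,\ta,\bar u)=0.
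\]
Thus every $\partial/\partial v$ annihilates each $w_j$. By minimality, it also annihilates the coefficients of the monic minimal polynomial of $w_j$ over $L$. These coefficients therefore lie in $\QQ(\bar\alpha,\bar x)$.\qed
\end{enumerate}

\begin{remark}
The proof sets the parameters $\bar\tau$ equal to integers. Any prescribed nonzero polynomial $q(\bar\alpha)$ can be kept nonzero by adding $1/q$ to the list~(b). In particular, one can ensure that no monomial disappears from the model. The proof also works unchanged with $\mathbb C$ in place of $\QQ$.
\end{remark}

\section{Examples}
We carry out Step~2 for two models from~\cite[Section~4]{OPPS}, taking the fields $k$ from there. In both cases, it recovers the reparametrization found in that paper.

\subsection{Lotka--Volterra model}
For the system
\[
x_1'=ax_1-bx_1x_2,\qquad x_2'=-cx_2+dx_1x_2,\qquad y=x_1,
\]
we have $k=\QQ(a,c,d)$, $F=k(x_1,bx_2)$, and $L=F(b)$. Thus $\bar z=\bar\tau=(b)$, and no algebraic extension is needed. Over $F$, the second state is the rational function $x_2=(bx_2)/b$ of $b$. Evaluation at $b=1$ gives
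\[
\ta=(a,1,c,d),\qquad \bar w=(x_1,\ bx_2).
\]

\subsection{Bilinear model with input}
For the system
\[
\begin{cases}
x_1'=-p_1x_1+p_2u,\\
x_2'=-p_3x_2+p_4u,\\
x_3'=-(p_1+p_3)x_3+(p_4x_1+p_2x_2)u,\\
y=x_3,
\end{cases}
\]
we have $k=\QQ(p_1+p_3,\ p_1p_3,\ p_2p_4)$. The Lie derivatives $R_0,R_1,R_2$ show that $F$ contains
\[
x_3,\qquad p_4x_1+p_2x_2,\qquad p_1p_4x_1+p_3p_2x_2.
\]
Hence the field $F[p_1]$ contains $p_3$, $p_2x_2$, and $x_1/p_2=p_4x_1/(p_2p_4)$. It follows that $L=F(p_2)[p_1]$, and we take $\bar z=\bar\tau=(p_2)$ and $\theta=p_1$. Let $\sigma$ fix $F[p_1]$ and send $p_2$ to $1$. Then
\[
\ta=(p_1,\ 1,\ p_3,\ p_2p_4),\qquad \bar w=(x_1/p_2,\ p_2x_2,\ x_3).
\]

\section{Conclusions}
For a rational ODE model, parameters that are algebraically independent over the IO-identifiable functions remain so after the inputs and outputs are adjoined. They can therefore be evaluated at integers without moving the inputs and outputs. This one evaluation yields the locally IO-identifiable model of~\cite{OPPS} and, under the order condition, the state transformation. We make no claim about efficiency: primitive elements may be costly to compute, and the procedure of~\cite{OPPS} may be preferable for large models.

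\end{document}
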